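\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\RM}{R_{\mathrm{M}}}

\begin{document}

\title{Does Marton Coding Alone Achieve the Claimed Individual Secrecy Region? A Counterexample and a Short Proof of a Corrected Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
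\maketitle

\begin{abstract}
Tan, Ong and Asadi stated that Marton coding alone achieves a certain individual secrecy rate region on every two-receiver discrete memoryless broadcast channel with an eavesdropper. We show that this statement is false. On a channel with four inputs, the region contains rate pairs that no code achieves, even with a stochastic encoder. We then give a short, self-contained proof of a corrected statement, with a deterministic encoder and the same notion of weak secrecy. It keeps three of the eight original constraints and replaces the other five by $\min\{R_1,R_2\}\ge I(X;Z)$. Under the three retained constraints, the proof computes the limiting average leakage rates of a random Marton code. For positive message rates, both limits are zero exactly when the new condition holds.
\end{abstract}

\begin{IEEEkeywords}
Marton coding, individual secrecy, wiretap broadcast channel, counterexample.
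\end{IEEEkeywords}

\section{Introduction}\label{S1}

\subsection{Background}

Wyner~\cite{Wyner} and Csisz\'ar and K\"orner~\cite{CK} protect a message from an eavesdropper by randomizing the encoder. Individual secrecy asks only that each of several messages be hidden on its own, and then one message can supply the randomness for another. This idea is due to Carleial and Hellman~\cite{CH}. Chen, Koyluoglu and Sezgin~\cite{CKS} developed it for broadcast channels, in combination with Wyner's method, superposition coding and Marton coding~\cite{Marton}. With a single codebook, the familiar rate of randomness for this purpose is $I(X;Z)$, where $X$ is the channel input and $Z$ is the eavesdropper's output; see \cite{BK} and \cite[Thm.~4]{CKS}.

Tan, Ong and Asadi~\cite{TOA} asked whether a Marton code gives individual secrecy with nothing added. They observed that the sequence representing one message changes as the other message varies. Their main theorem~\cite[Thm.~1]{TOA} states a rate region, derived through a ball placement experiment which is meant to show that the selected indices are nearly uniform.

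Goldfeld, Kramer and Permuter~\cite{GKP} had pointed out that a secrecy analysis of Marton coding must be conditioned on the codebook, and that typicality encoding makes this difficult. They used the likelihood-based selection rule of Yassaee, Aref and Gohari~\cite{YAG} instead. Belzig et al.~\cite{BGSS} recently analyzed this rule by a change of measure. In both \cite{GKP} and \cite{BGSS}, the encoder is stochastic and each message is hidden from the other receiver.

\subsection{Contributions}

The main theorem of \cite{TOA} cannot be proved as stated, because it is false. Theorem~\ref{T1} gives a counterexample that applies to all codes.

We therefore prove a corrected theorem. Theorem~\ref{T2} drops five of the original constraints and adds $\min\{R_1,R_2\}\ge I(X;Z)$. The encoder remains a deterministic Marton encoder. The theorem also gives the limiting average leakage rates of our random code, so it shows what happens to this code when the added condition fails. Corollary~\ref{C1} gives a version for stochastic encoders.

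The proof needs no estimate of how uniform the selected indices are for a given codebook. It has two steps. The first, Lemma~\ref{L1}, is a known form of mutual covering \cite[Lemmas~4.1 and~4.2]{BGSS}, which we reprove in a few lines by the Jensen and fidelity method of \cite{YAG,Yassaee}. The second, Lemma~\ref{L2}, bounds an equivocation by the size of a list, a standard device \cite[Ch.~22]{EK}. Our addition is to weight each candidate for the list by the normalizing constant of its selection rule. This cancels the denominator of the rule and leaves a first-moment calculation. We have not found the counterexample or the leakage formula in earlier work.

\subsection{Paper Organization}

Section~\ref{S2} fixes the model. Section~\ref{S3} states the counterexample, the two lemmas and the corrected region, and Section~\ref{S4} discusses them. The proofs are in the appendices.

\section{System Model}\label{S2}

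Alphabets are finite, logarithms are binary, and $[a]^+=\max\{a,0\}$. Boldface denotes a sequence of length $n$. The index $i$ always ranges over $\{1,2\}$. A memoryless channel $p(y_1,y_2,z|x)$ delivers $\bY_i$ to receiver $i$ and $\bZ$ to an eavesdropper who knows the code.

\textit{Definition 1:} A code of length $n$ and rates $(R_1,R_2)$ has message sets $\mathcal{M}_i=[1:2^{nR_i}]$, an encoder that maps each message pair to an input sequence, and a decoder at each receiver. The encoder is deterministic, as in \cite{TOA}, unless we call it \emph{stochastic}, in which case it may also use private randomness.

Sizes such as $2^{nR_i}$ are rounded to integers; only their exponential growth rates matter. The messages $M_1,M_2$ are independent and uniform. We call $(R_1,R_2)$ \emph{achievable} if some sequence of codes satisfies
\begin{equation}\label{ach}
\Pr\{\hat M_i\ne M_i\}\to0,\qquad \tfrac1n I(M_i;\bZ)\to0
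\end{equation}
for both $i$, where $\hat M_i$ is the estimate of receiver $i$.

A pmf $p(u_1,u_2)p(x|u_1,u_2)$ and the channel determine the law of $(U_1,U_2,X,Y_1,Y_2,Z)$. We also write $p$ for its i.i.d.\ extension. For any two of these variables, say $V$ and $W$, put
\[
r(\bv,\bw)=\frac{p(\bv,\bw)}{p(\bv)p(\bw)},
\]
with value $0$ if the denominator vanishes. For every $\bw$,
\begin{equation}\label{mean}
\sum_{\bv}p(\bv)\,r(\bv,\bw)\le1,
\end{equation}
and likewise with the roles exchanged. If $(\mathbf V,\mathbf W)\sim p$, the weak law of large numbers gives
\begin{equation}\label{lln}
\tfrac1n\log r(\mathbf V,\mathbf W)\to I(V;W)\quad\text{in probability}.
\end{equation}

\section{Correcting the Individual Secrecy Region of Marton Coding}\label{S3}

\subsection{Brief Review of the Claimed Region}

Write Marton's sum rate as
\[
\RM=I(U_1;Y_1)+I(U_2;Y_2)-I(U_1;U_2).
\]
Let $\mathcal R$ be the set of nonnegative rate pairs that, for some $p(u_1,u_2)p(x|u_1,u_2)$, satisfy the three constraints
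\begin{equation}\label{three}
\begin{aligned}
R_i&<I(U_i;Y_i)-I(U_i;Z),\\
R_1+R_2&<\RM,
\end{aligned}
\end{equation}
and the five constraints
\begin{equation}\label{five}
\begin{aligned}
R_i&<2I(U_i;Y_i)-2I(U_1;U_2),\\
R_i&>2I(U_{3-i};Z),\\
R_1+R_2&>2I(U_1;U_2).
\end{aligned}
\end{equation}
The claim of \cite[Thm.~1]{TOA} is that Marton coding achieves every pair in $\mathcal R$.

\subsection{An Intuition and a Counterexample}

The eavesdropper enters \eqref{three} and \eqref{five} only through $I(U_1;Z)$ and $I(U_2;Z)$. For independent uniform bits $U_1,U_2$, these constraints treat an eavesdropper who sees $U_1\oplus U_2$ like one who sees nothing. But the second sequence can hide the first only if it has enough entropy, and a noisy channel to receiver~2 limits that entropy.

\begin{theorem}\label{T1}
Let $X=(A,B)\in\{0,1\}^2$, $Y_1=A$ and $Z=A\oplus B$. Let $Y_2$ be the output of an erasure channel with input $B$ and erasure probability $1/2$. Then $\mathcal R$ contains $(0,1)\times(0,1/2)$. However, every sequence of codes with vanishing error probabilities, deterministic or stochastic, satisfies
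\begin{equation}\label{converse}
\liminf_{n\to\infty}\tfrac1n I(M_1;\bZ)\ge R_1+R_2-1.
\end{equation}
In particular, $(0.8,0.4)$ lies in $\mathcal R$ and is not achievable.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{AppA}.
\end{IEEEproof}

The example locates an error in the secrecy analysis of \cite[App.~D]{TOA}, which uses the identity $I(\bU_1;\bZ)=nI(U_1;Z)$. Once the code is fixed, $\bU_2$ ranges over a codebook and need not act as memoryless noise. Take $U_1=A$ and $U_2=B$ independent and uniform, so that $I(U_1;Z)=0$. By \eqref{converse} and Fano's inequality, reliable codes of rates $(0.8,0.4)$ have $I(\bU_1;\bZ)\ge0.2n-o(n)$.

\subsection{The Random Marton Code}\label{code}

Fix $p(u_1,u_2)p(x|u_1,u_2)$ and rates $R_{l1},R_{l2}\ge0$, and let $K_i=2^{nR_{li}}$.

\textbf{Sequence generation.} The subcodebook $C_i(m_i)$ of a message $m_i$ consists of the sequences $\bU_i(m_i,l)$, $l\in[1:K_i]$. All these sequences are drawn independently, with laws $p(\bu_i)$.

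\textbf{Sequence pair preselection.} For $m=(m_1,m_2)$, let
\[
S_m=\frac1{K_1K_2}\sum_{l_1,l_2}r\big(\bU_1(m_1,l_1),\bU_2(m_2,l_2)\big).
\]
Following \cite{YAG}, select $(l_1,l_2)$ with probability
\begin{equation}\label{select}
\frac{r\big(\bU_1(m_1,l_1),\bU_2(m_2,l_2)\big)}{K_1K_2\,S_m},
\end{equation}
or uniformly if $S_m=0$. Then draw $\bX(m)$ from $p(\bx|\bu_1,\bu_2)$, given the two selected sequences. Fresh randomness is used for each $m$.

\textbf{Encoding.} The sequences, selections and codewords form the codebook $\cC$, which is fixed in advance and is public. The encoder maps $m$ to $\bX(m)$, so it is deterministic.

The law of $\cC$ is invariant under relabeling either message set. We call this property \emph{symmetry}.

\subsection{An Asymptotically Equivalent Experiment}\label{ideal}

Let $P$ be the joint law of the codebook and the channel outputs when $m=(1,1)$ is sent, and let $\E$ be its expectation. Write $S=S_{(1,1)}$. Let $L_i$ and $\bU_i$ be the indices and sequences selected for $(1,1)$, let $\bX=\bX(1,1)$, and put
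\[
G=(L_1,L_2,\bU_1,\bU_2,\bX,\bY_1,\bY_2,\bZ).
\]

Define $Q(\mathcal A)=\E[S\,1_{\mathcal A}]$ for each event $\mathcal A$. The factor $S$ cancels the one in \eqref{select}, and
\[
p(\bu_1)p(\bu_2)\,r(\bu_1,\bu_2)=p(\bu_1,\bu_2).
\]
Hence $Q$ is a probability law with the following description.
\begin{itemize}
\item The pair $(L_1,L_2)$ is uniform. The rest of $G$ is independent of it and has law $p$.
\item Given $G$, the sequences $\bU_i(m_i,l)$ with $(m_i,l)\ne(1,L_i)$ are independent, with laws $p(\bu_i)$.
\item For $m\ne(1,1)$, the selection and the codeword are drawn by the original rule with fresh randomness.
\end{itemize}

\begin{lemma}\label{L1}
If
\begin{equation}\label{cover}
R_{l1}+R_{l2}>I(U_1;U_2),
\end{equation}
then $\E|S-1|\to0$. In particular, $|P(\mathcal A)-Q(\mathcal A)|\to0$ uniformly over events $\mathcal A$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{AppB}.
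\end{IEEEproof}

\subsection{What the Eavesdropper Learns from a Block of Messages}

A \emph{block} is a nonempty product set $\cB=\cB_1\times\cB_2$ of message pairs. Its \emph{exponents} are $\rho_i=\lim\frac1n\log|\cB_i|$.

\begin{lemma}\label{L2}
Assume \eqref{cover}. Let the transmitted pair $M$ be independent of $\cC$ and uniform on a block whose exponents satisfy $\rho_i+R_{li}\ge I(U_i;Z)$ for both $i$. Then
\[
\tfrac1n I(M;\bZ|\cC)\to\min\{\rho_1+\rho_2,\,I(X;Z)\}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{AppC}.
\end{IEEEproof}

\subsection{Corrected Individual Secrecy Rate Region}

The leakage of $M_1$ is the difference of two such quantities: one for the block of all message pairs, and one for a block in which $m_1$ is fixed. This gives the main result.

\begin{theorem}\label{T2}
Fix $p(u_1,u_2)p(x|u_1,u_2)$, and let $R_1,R_2\ge0$ satisfy \eqref{three}. Then there are $R_{l1},R_{l2}$ satisfying \eqref{cover} and
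\begin{equation}\label{bins}
I(U_i;Z)\le R_{li}<I(U_i;Y_i)-R_i.
\end{equation}
For every such choice, the code of Section~\ref{code} can be decoded with error probabilities whose averages over $\cC$ vanish, and
\begin{equation}\label{leak}
\tfrac1n I(M_i;\bZ|\cC)\to\min\big\{R_i,\,[I(X;Z)-R_{3-i}]^+\big\}.
\end{equation}
Consequently, Marton coding with a deterministic encoder achieves every pair that satisfies \eqref{three} and
\begin{equation}\label{new}
\min\{R_1,R_2\}\ge I(X;Z).
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{AppD}.
\end{IEEEproof}

Padding the messages with private randomness, as suggested in \cite[Remark~1]{TOA}, gives a region with no lower bounds on the rates.

\begin{corollary}\label{C1}
With a stochastic encoder, a nonnegative pair $(R_1,R_2)$ is achievable if, for some $p(u_1,u_2)p(x|u_1,u_2)$, it satisfies \eqref{three} and
\begin{equation}\label{newstoch}
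\max\{R_1,R_2\}<\RM-I(U_1,U_2;Z).
\end{equation}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{AppE}.
\end{IEEEproof}

\begin{remark}
The scheme of \cite{TOA} preselects any jointly typical pair when one exists. Our code can be put in this form. For a fixed typicality parameter, Lemma~\ref{L1} shows that the fraction $\theta$ of message pairs with an atypical selection has mean tending to zero. Redo the selection and the codeword for these pairs. The old and new channel outputs can be coupled to differ with probability at most $\theta$. Each error probability therefore changes by at most $\theta$. By Fano's inequality, each leakage rate changes by at most $1/n+\theta\log|\mathcal Z|$.
\end{remark}

\section{Discussion and Conclusion}\label{S4}

For positive rates, \eqref{leak} shows that \eqref{new} is necessary as well as sufficient for the average leakage rates in Theorem~\ref{T2} to vanish. This is a statement about one random code, and we claim no converse for general channels.

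On some channels, however, no deterministic code does better. Let $Y_1=Y_2=X$ be binary. Let $Z$ equal $X$ with probability $\alpha\in(0,1/2)$ and be erased otherwise. By \eqref{erasure} below, a deterministic code has
\[
\alpha H(\bX)\le I(\bX;\bZ)\le I(M_i;\bZ)+H(M_{3-i}),
\]
and reliability forces $n\ge H(\bX)\ge n(R_1+R_2)-o(n)$. Achievable pairs thus satisfy $R_1+R_2\le1$ and $\min\{R_1,R_2\}\ge\alpha(R_1+R_2)$. Theorem~\ref{T2} achieves every pair for which both inequalities are strict: take $U_1=U_2=X$, with $H(X)$ slightly above $R_1+R_2$.

For the channel of Theorem~\ref{T1} with independent uniform $U_1=A$ and $U_2=B$, Corollary~\ref{C1} gives the square $R_1,R_2<1/2$. Its corner lies on the outer bound $R_1+R_2\le1$. In general, \eqref{newstoch} is the individual secrecy counterpart of the joint secrecy constraint of Benammar and Piantanida~\cite[Thm.~2]{BP}, which has $R_1+R_2$ in place of the maximum. A constraint of the same form appears for the multiple access channel in \cite{CKV}. The Marton region of \cite[Thm.~10]{CKS}, with its common layer removed, assumes
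\[
I(U_1;U_2)+I(U_1,U_2;Z)\le I(U_1;Z)+I(U_2;Z),
\]
and in that case \eqref{newstoch} follows from \eqref{three}.

In summary, Marton coding alone can provide individual secrecy, as Tan, Ong and Asadi proposed. Their region fails because it does not account for what the eavesdropper learns from the two sequences together, and condition \eqref{new} repairs it.

\appendices

\section{}\label{AppA}

\begin{IEEEproof}[Proof of Theorem~\ref{T1}]
Take $U_1=A$ and $U_2=B$ independent and uniform. Then $I(U_1;Y_1)=1$, $I(U_2;Y_2)=1/2$, and $I(U_1;U_2)=I(U_i;Z)=0$. So \eqref{three} and \eqref{five} reduce to $0<R_1<1$ and $0<R_2<1/2$.

We need one fact about erasures. Let $\bY$ reveal each symbol of $\bB$ with probability $\alpha$, the erasure pattern being independent of $(\bB,W)$. By the chain rule,
\begin{align}
I(\bB;\bY|W)&\ge\sum_{t=1}^n I(B_t;Y_t|B_1,\dots,B_{t-1},W)\nonumber\\
&=\alpha H(\bB|W).\label{erasure}
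\end{align}

Now consider any reliable sequence of codes. Fano's inequality, the Markov chain $M_2\to\bB\to\bY_2$ and \eqref{erasure} give
\begin{align*}
nR_2-o(n)&\le I(M_2;\bY_2)\\
&=I(\bB;\bY_2)-I(\bB;\bY_2|M_2)\\
&\le\tfrac n2-\tfrac12H(\bB|M_2).
\end{align*}
Hence
\[
H(\bB)\le H(M_2)+H(\bB|M_2)\le n(1-R_2)+o(n).
\]
The pair $(\bB,\bZ)$ determines $\bA=\bY_1$, from which $M_1$ is decoded. By Fano's inequality again,
\begin{align*}
H(M_1|\bZ)&\le H(\bB)+H(M_1|\bB,\bZ)\\
&\le n(1-R_2)+o(n).
\end{align*}
Subtracting this from $H(M_1)$ gives \eqref{converse}.
\end{IEEEproof}

\section{}\label{AppB}

\begin{IEEEproof}[Proof of Lemma~\ref{L1}]
Every term of $S$ other than the selected one involves a sequence that was not selected. So \eqref{mean} and the description of $Q$ give
\[
\E_Q[S|G]\le1+\xi,\qquad \xi=\frac{r(\bU_1,\bU_2)}{K_1K_2}.
\]
By \eqref{lln} and \eqref{cover}, $\xi\to0$ in $Q$-probability. Since $Q(S>0)=1$, Jensen's inequality and bounded convergence yield
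\[
\E\sqrt S=\E_Q\big[S^{-1/2}\big]\ge\E_Q\big[(1+\xi)^{-1/2}\big]\to1.
\]
As $\E S=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
(\E|S-1|)^2&\le\E\big[(\sqrt S-1)^2\big]\,\E\big[(\sqrt S+1)^2\big]\\
&=4-4(\E\sqrt S)^2\to0.
\end{align*}
Finally, $|P(\mathcal A)-Q(\mathcal A)|\le\E|S-1|$.
\end{IEEEproof}

\section{}\label{AppC}

\begin{IEEEproof}[Proof of Lemma~\ref{L2}]
Put $J=I(X;Z)$. By symmetry we may assume $(1,1)\in\cB$. For the same reason, the law of the channel input and the success probability of the list below can be computed under $P$.

\textbf{Upper bound.} We have $I(M;\bZ|\cC)\le\log|\cB|$. Since the channel is memoryless, we also have
\[
I(M;\bZ|\cC)\le I(\bX;\bZ)\le\sum_{t=1}^nI(X_t;Z_t).
\]
By Lemma~\ref{L1}, the law of $X_t$ tends to $p(x)$ uniformly in $t$. By continuity, the sum is $nJ+o(n)$.

\textbf{A score and its mean.} Give each message pair the score
\[
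T_m(\bz)=S_m\,r(\bX(m),\bz).
\]
For every fixed $\bz$ and both $i$,
\begin{equation}\label{key}
\E[T_m(\bz)\,|\,C_i(m_i)]=\frac1{K_i}\sum_{l=1}^{K_i}r\big(\bU_i(m_i,l),\bz\big).
\end{equation}
To see this for $i=1$, note that $S_m$ cancels against \eqref{select}. An index pair $(l_1,l_2)$ with $\bU_1(m_1,l_1)=\bu_1$ therefore contributes $1/(K_1K_2)$ times
\begin{align*}
&\sum_{\bu_2,\bx}p(\bu_2)\,r(\bu_1,\bu_2)\,p(\bx|\bu_1,\bu_2)\,r(\bx,\bz)\\
&\qquad=\sum_{\bx}p(\bx|\bu_1)\,r(\bx,\bz)=r(\bu_1,\bz),
\end{align*}
where the last step uses the Markov chain $U_1\to X\to Z$. The case $i=2$ is the same.

Now work under $Q$, and let $m\ne(1,1)$. Choose $i$ with $m_{3-i}\ne1$. Given $G$ and $C_i(m_i)$, the other subcodebook $C_{3-i}(m_{3-i})$ and the draws for $m$ follow the original rule. So \eqref{key} applies with $\bz=\bZ$. By \eqref{mean}, each term $r(\bU_i(m_i,l),\bZ)$ has mean at most $1$ given $G$, unless $(m_i,l)=(1,L_i)$. Thus
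\[
\E_Q[T_m(\bZ)|G]\le1+\sum_{i:\,m_i=1}\frac{r(\bU_i,\bZ)}{K_i}.
\]
Let $\bar T=|\cB|^{-1}\sum_{m\in\cB\setminus\{(1,1)\}}T_m(\bZ)$. A fraction $1/|\cB_i|$ of the pairs in $\cB$ have $m_i=1$, so
\begin{equation}\label{avg}
\E_Q[\bar T|G]\le1+\sum_{i=1}^2\frac{r(\bU_i,\bZ)}{|\cB_i|K_i}.
\end{equation}

\textbf{Lower bound.} Fix $\delta>0$. By \eqref{lln} and the hypothesis on $\rho_i$, the right side of \eqref{avg} is at most $2^{n\delta}$ with $Q$-probability tending to one. Apply Markov's inequality given $G$, and use \eqref{lln} once more. With $Q$-probability tending to one,
\[
\bar T\le2^{2n\delta}\quad\text{and}\quad r(\bX,\bZ)\ge2\cdot2^{n(J-\delta)}.
\]
By Lemma~\ref{L1}, these two inequalities and $S\ge1/2$ hold with $P$-probability tending to one. When they hold, the list
\[
\{m\in\cB:\ T_m(\bZ)\ge2^{n(J-\delta)}\}
\]
contains the transmitted pair and has at most
\[
N=1+|\cB|\,2^{-n(J-3\delta)}
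\]
members. The list is a function of $(\bZ,\cC)$. Conditioning on whether it contains $M$ and has at most $N$ members, we get
\begin{align*}
H(M|\bZ,\cC)&\le1+\log N+o(1)\log|\cB|\\
&\le n[\rho_1+\rho_2-J+3\delta]^++o(n).
\end{align*}
Subtract this from $H(M|\cC)=\log|\cB|$, divide by $n$, and let $n\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\section{}\label{AppD}

\begin{IEEEproof}[Proof of Theorem~\ref{T2}]
By \eqref{three}, the rates $R_{li}=I(U_i;Y_i)-R_i-\eta$ satisfy \eqref{cover} and \eqref{bins} for small $\eta>0$. Now take any rates satisfying \eqref{cover} and \eqref{bins}.

\textbf{Decoding.} Choose $\gamma_i$ with $R_i+R_{li}<\gamma_i<I(U_i;Y_i)$. A sequence $\bu_i$ \emph{passes} if $r(\bu_i,\bY_i)\ge2^{n\gamma_i}$. Receiver $i$ outputs $m_i$ if $C_i(m_i)$ is its only subcodebook with a passing sequence. If there is no such $m_i$, it outputs an arbitrary message.

\textbf{Analysis of the probability of error.} Under $Q$, the selected sequence passes with probability tending to one, by \eqref{lln}. Each sequence of another subcodebook passes with probability at most $2^{-n\gamma_i}$, by \eqref{mean} and Markov's inequality. There are at most $2^{n(R_i+R_{li})+o(n)}$ such sequences, so the probability that any of them passes tends to zero. Lemma~\ref{L1} transfers both conclusions to $P$, and symmetry extends them to every message pair.

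\textbf{Analysis of individual secrecy.} By the chain rule,
\[
I(M_1;\bZ|\cC)=I(M_1,M_2;\bZ|\cC)-I(M_2;\bZ|M_1,\cC).
\]
The first term on the right belongs to the block $\mathcal M_1\times\mathcal M_2$. By symmetry, the second belongs to the block $\{1\}\times\mathcal M_2$. Since $R_{li}\ge I(U_i;Z)$, Lemma~\ref{L2} applies to both. So $\frac1nI(M_1;\bZ|\cC)$ tends to
\[
\min\{R_1+R_2,I(X;Z)\}-\min\{R_2,I(X;Z)\},
\]
which is the limit in \eqref{leak}. Exchanging the indices gives the result for $M_2$.

\textbf{Achievable rate region.} Under \eqref{new}, the sum of the two error probabilities and the two leakage rates has vanishing mean over $\cC$. For each $n$, fix a codebook for which this sum is at most its mean. These codes satisfy \eqref{ach}.
\end{IEEEproof}

\section{}\label{AppE}

\begin{IEEEproof}[Proof of Corollary~\ref{C1}]
A stochastic encoder can simulate $p(x|u_1,u_2)$ privately. We may therefore regard this step as part of the channel and assume $X=(U_1,U_2)$.

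By \eqref{three}, for every small $\eta>0$ we can choose
\begin{gather*}
0\le R_{li}\le I(U_i;Y_i)-R_i-\eta,\\
R_{l1}+R_{l2}=I(U_1;U_2)+\eta.
\end{gather*}
Put $R_i'=I(U_i;Y_i)-R_{li}-\eta$. Then $R_i'\ge R_i$ and $R_1'+R_2'=\RM-3\eta$. Append to each $M_i$ an independent, uniform, private index of rate $R_i'-R_i$. Send the resulting pair $M'$ with the code of rates $(R_1',R_2')$. The error analysis in Appendix~\ref{AppD} applies, since it needs only \eqref{cover} and $R_i'+R_{li}<I(U_i;Y_i)$.

For secrecy, write
\[
I(M_1;\bZ|\cC)=I(M';\bZ|\cC)-I(M';\bZ|M_1,\cC).
\]
The two terms belong to blocks with exponents $(R_1',R_2')$ and $(R_1'-R_1,R_2')$. For small $\eta$, \eqref{three} and \eqref{newstoch} show that both blocks satisfy
\begin{align*}
\rho_i+R_{li}&\ge I(U_i;Y_i)-R_i-\eta\ge I(U_i;Z),\\
\rho_1+\rho_2&\ge\RM-R_1-3\eta\ge I(X;Z).
\end{align*}
By Lemma~\ref{L2}, both terms equal $nI(X;Z)+o(n)$, so their difference is $o(n)$. The same holds for $M_2$. A codebook is then fixed as in Appendix~\ref{AppD}.
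\end{IEEEproof}

\end{document}
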